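\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\tb}{\mathsf{tb}}
\newcommand{\vars}{\mathcal{V}\mathit{ar}}
\newcommand{\ras}{\to^{*}}
\newcommand{\bx}{\Box}

\title{An Unraveling for Which Every Computable\\ Fair Outermost Strategy Is Unsound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unravelings replace conditional rewrite rules by unconditional ones, at the risk of creating derivations that the conditional system does not have. Gmeiner showed that innermost rewriting avoids such derivations for all right-stable deterministic systems. For non-terminating systems one would rather contract outermost redexes in a fair manner.

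This paper shows that no implementable strategy of that kind enjoys the same guarantee. We construct a finite right-stable deterministic system such that every outermost, fair and sound strategy for its sequential unraveling decides the halting problem. Every computable fair outermost strategy, even one with unbounded memory, returns a wrong normal form on some input. Neither restriction on the strategy can be dropped: for every finite right-stable deterministic system, leftmost-outermost rewriting is sound, and so is full substitution with a fixed order of the rules.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An unraveling turns a conditional term rewrite system (CTRS) $\R$ into an unconditional system $\U(\R)$ in which conditions are evaluated inside auxiliary terms. If some rules are not left-linear, $\U(\R)$ may connect two terms that $\R$ does not connect \cite{Mar96}. The unraveling is then called unsound.

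There are two remedies. One restricts the system, for instance to weakly left-linear rules \cite{GGS10,GGS12}. The other restricts the way in which $\U(\R)$ is executed. Gmeiner \cite{Gme17} follows the second route. He shows that innermost derivations are sound for every right-stable deterministic CTRS, and deduces that such a CTRS is confluent whenever its unraveling is confluent and terminating. Termination is used to ensure that the sound strategy reaches normal forms.

Without termination, innermost rewriting often misses normal forms. The classical alternative is to contract outermost redexes and to neglect none of them forever. This is normalizing for orthogonal and weakly orthogonal systems \cite{ODo77,vO99}, and it leaves much freedom in scheduling. An interpreter might use this freedom, together with a record of its earlier steps, to steer clear of spurious derivations. We show that it cannot.

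\subsection{Overview and Outline}

Our main result, Theorem~\ref{tm_main}, concerns one finite right-stable deterministic CTRS $\Hs$. \emph{Every strategy for $\U(\Hs)$ that is outermost, fair and sound decides the halting problem.} The strategy may be tailored to $\Hs$ and may depend on the entire history. Only weak fairness is assumed, and soundness is needed only for derivations that end in the constant $\m{true}$. The system has one conditional rule and one non-left-linear rule. No two of its left-hand sides unify, so a strategy never has to choose between rules.

We also show that any two of the three properties can be achieved by a computable strategy. In the following table, \emph{sound} means sound for all finite right-stable deterministic CTRSs.

\begin{center}
\begin{tabular}{l|ccc}
 & outermost & fair & sound\\ \hline
leftmost-outermost & yes & no & yes (Theorem~\ref{tm_sound})\\
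full substitution, fixed rule order & no & yes & yes (Theorem~\ref{tm_sound})\\
parallel-outermost & yes & yes & no (Example~\ref{ex_po})
\end{tabular}
\end{center}

The boundary is narrow: parallel-outermost rewriting becomes sound as soon as inner copies of the outermost redexes are contracted along with them. Of the five classical strategies in \cite{Klo92}, the three above and the two innermost ones, exactly one is unsound.

Sections~\ref{sec_prelim} and~\ref{sec_unravel} fix the notation. Section~\ref{sec_sound} proves the positive results and uses them to weaken the termination hypothesis of Gmeiner's confluence theorem. Section~\ref{sec_unsound}, which can be read independently of Section~\ref{sec_sound}, proves the lower bound.

\section{Preliminaries}\label{sec_prelim}

We use the notation of \cite{BN98,Ohl02}. For positions, $q\le p$ means that $q$ is a prefix of $p$, so that $q$ is at or above $p$. Left-hand sides of rules are not variables. A redex occurrence is \emph{outermost} if there is no redex strictly above it. If $F$ maps terms to terms, then $F(\sigma)$ is the substitution $x\mapsto F(x\sigma)$.

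A conditional rule has the form
\[
\alpha\colon\quad l\to r\Leftarrow s_1\ras t_1,\dots,s_k\ras t_k .
\]
Put $X_i=\vars(l,t_1,\dots,t_{i-1})$ for $1\le i\le k+1$. The rule is \emph{deterministic} if $\vars(s_i)\subseteq X_i$ for all $i$ and $\vars(r)\subseteq X_{k+1}$. It is moreover \emph{right-stable} if each $t_i$ has no variable in $X_i$ and is a linear constructor term or a ground normal form of the underlying unconditional system. A DCTRS is a set of deterministic rules. Its rewrite relation $\to_\R$ is the union of the rewrite relations of the systems
\[
\R_0=\emptyset,\qquad
\R_{n+1}=\{\,l\sigma\to r\sigma \mid \alpha\in\R \text{ and } s_i\sigma\ras_{\R_n}t_i\sigma \text{ for all } i\,\}.
\]

Strategies for an unconditional system may contract several redexes at once. The multistep relation $\multimap$ is generated by three clauses: $x\multimap x$ for variables; $f(v_1,\dots,v_n)\multimap f(v_1',\dots,v_n')$ if all $v_i\multimap v_i'$; and $l\sigma\multimap r\sigma'$ if $l\to r$ is a rule and $x\sigma\multimap x\sigma'$ for all $x\in\vars(l)$. The positions of the source term at which the last clause is used are \emph{contracted}. A \emph{move} is a multistep that contracts at least one position. A \emph{run} is a sequence of moves $u_0\multimap u_1\multimap\cdots$ that is infinite or ends in a normal form.

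\begin{definition}[strategies]
A run is \emph{outermost} if its moves contract only outermost redexes. It is \emph{fair} unless it is infinite and there is a position that, from some time on, always holds an outermost redex and is never contracted.

A \emph{strategy} $\St$ assigns a run to each start term. It is outermost or fair if all of its runs are. We identify $\St$ with the function that maps $(u,i)$ to the $i$-th move of the run from $u$, or to an end mark. This explains what it means for $\St$ to be computable or to serve as an oracle.
\end{definition}

The definition covers one-step and parallel strategies, with or without memory. The \emph{leftmost-outermost} strategy contracts the lexicographically first redex position, and the \emph{parallel-outermost} strategy contracts all outermost redexes. If several rules match, both take the first in a fixed order.

\section{Unravelings}\label{sec_unravel}

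\begin{definition}[sequential unraveling \cite{Ohl02}]
The system $\U(\R)$ keeps the unconditional rules of a DCTRS $\R$ and replaces each rule $\alpha$ with $k\ge1$ conditions by
\[
\begin{aligned}
l&\to U^\alpha_1(s_1,\vec X_1) &&\text{(introduction)}\\
U^\alpha_i(t_i,\vec X_i)&\to U^\alpha_{i+1}(s_{i+1},\vec X_{i+1}) &&\text{(switch, $1\le i<k$)}\\
U^\alpha_k(t_k,\vec X_k)&\to r &&\text{(elimination).}
\end{aligned}
\]
Here the symbols $U_i^\alpha$ are fresh and $\vec X_i$ lists $X_i$ without repetition.
\end{definition}

Terms over the signature of $\R$ are \emph{original}. A \emph{U-term} has the form $U^\alpha_i(w,\vec X_i\sigma)$; it has the \emph{conditional argument} $w$ and the \emph{variable arguments} $\vec X_i\sigma$. By right-stability, it is a redex if and only if $w$ is an instance of $t_i$.

The \emph{back-translation} $\tb$ of \cite{GGS10} fixes variables, commutes with the original function symbols, and satisfies $\tb(U^\alpha_i(w,\vec X_i\sigma))=l\,\tb(\sigma)$.

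The unraveling is complete, that is, ${\to_\R}\subseteq{\to^+_{\U(\R)}}$ \cite[Lemma~6]{Gme17}. The start terms of a strategy for $\U(\R)$ are the original terms. The strategy is \emph{sound} if $u\ras_\R v$ for every original term $v$ that occurs in its run from $u$.

\section{Soundness of Rewrite Strategies}\label{sec_sound}

In \cite{Gme17}, innermost derivations are handled through \emph{almost U-eager} ones. By Definition~7 there, these are the derivations $u_0\to_{p_0}u_1\to_{p_1}\cdots$ such that, for $i\geq 1$, each position $q\le p_i$ of a U-term in $u_i$ satisfies $q\le p_{i-1}$. Read literally, this permits a collapsing step to revive a suspended U-term, and the soundness claim \cite[Lemma~11]{Gme17} then fails.

\begin{example}[an unsound almost U-eager derivation]
Vary \cite[Example~4]{Gme17} as follows. Let both $\m a$ and $\m b$ rewrite to both $\m c$ and $\m d$, and add
\[
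\begin{gathered}
\m s(\m c)\to\m t(\m k),\qquad \m s(\m c)\to\m t(\m l),\qquad
\m g(x,x)\to\m h(\m i(x),\m i(x)),\qquad \m i(x)\to x,\\
\m f(x)\to\langle x,y\rangle\Leftarrow \m s(x)\ras\m t(y).
\end{gathered}
\]
With $P=U(\m s(\m c),\m d)$, the unraveling has the derivation
\[
\m g(\m f(\m a),\m f(\m b))\ras\m g(P,P)\to\m h(\m i(P),\m i(P))\ras\m h(\langle\m d,\m k\rangle,\langle\m d,\m l\rangle).
\]
It is almost U-eager if, in both phases, the left argument is finished before the right one is started, and each $\m i$ is removed just before the $P$ below it is rewritten. In the CTRS, the common reducts of $\m f(\m a)$ and $\m f(\m b)$ are $\m f(\m c)$, $\m f(\m d)$ and the pairs in $\{\m c,\m d\}\times\{\m k,\m l\}$. None of them reduces to both $\langle\m d,\m k\rangle$ and $\langle\m d,\m l\rangle$, so the derivation is unsound.
\end{example}

The informal explanation in \cite{Gme17} forbids such revivals, and the theorem on innermost derivations is unaffected. We nevertheless argue directly. For the rest of this section, $\R$ is a right-stable DCTRS. Our first lemma is a modest extension of the soundness of context-sensitive unravelings \cite{SG10}, in which variable arguments are never rewritten.

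\begin{definition}[guarded derivations]
A U-term $U^\alpha_i(w,\vec X_i\sigma)$ is \emph{stuck} if $w$ is a normal form of $\U(\R)$ and not an instance of $t_i$. A step is \emph{guarded} if every U-term that has the contracted redex inside a variable argument is stuck. A derivation is guarded if all its steps are.
\end{definition}

\begin{lemma}[soundness of guarded derivations]\label{lm_guarded}
If $u$ is original and $u\ras_{\U(\R)}v$ is guarded, then $u\ras_\R\tb(v)$.
\end{lemma}

\begin{proof}
Call $U^\alpha_i(w,\vec X_i\sigma)$ \emph{justified} if $s_j\,\tb(\sigma)\ras_\R t_j\,\tb(\sigma)$ for all $j<i$ and $s_i\,\tb(\sigma)\ras_\R\tb(w)$. Call a term \emph{valid} if each U-term in it is stuck or justified. Original terms are valid. We show that if $v$ is valid and $v\to_p v'$ is guarded, then $v'$ is valid and $\tb(v)\ras_\R\tb(v')$. The proof is by induction on $p$.

Let $p$ be the root. Every U-term in $v'$ is a subterm of $v$, except for $v'$ itself after an introduction or switch step. If the rule belongs to $\R$, it also rewrites $\tb(v)$ to $\tb(v')$. An introduction step creates a justified term and preserves $\tb$. In a switch or elimination step, $v=U_i^\alpha(t_i\rho,\vec X_i\rho)$ is not stuck, hence justified. Thus $\tb(\rho)$ satisfies the first $i$ conditions. After a switch step, $v'$ is therefore justified and $\tb(v')=\tb(v)$. After an elimination step, $\tb(v)=l\,\tb(\rho)\to_\R r\,\tb(\rho)=\tb(v')$.

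Otherwise apply the induction hypothesis to the argument containing $p$. This suffices if the root of $v$ is original. If $p$ is in the conditional argument of a U-term $v$, then $v$ is not stuck. So it is justified, $v'$ is justified too, and $\tb(v)=\tb(v')$. If $p$ is in a variable argument, then $v$ and $v'$ are stuck, and their bindings $\sigma,\sigma'$ satisfy $l\,\tb(\sigma)\ras_\R l\,\tb(\sigma')$.
\end{proof}

A fair strategy cannot always be guarded, since a conditional argument may diverge next to a reducible variable argument. The next class of derivations allows steps everywhere, provided that equal subterms are treated alike.

\begin{definition}[synchronous derivations]
A \emph{choice} is a partial function $\pi$ that maps redexes of $\U(\R)$, regarded as terms and not as occurrences, to rules that match them. Define $F_\pi(x)=x$ for variables and
\[
F_\pi(v)=\begin{cases}
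r\,F_\pi(\sigma) & \text{if $\pi(v)$ is $l\to r$ and $v=l\sigma$,}\\
f(F_\pi(v_1),\dots,F_\pi(v_n)) & \text{if $\pi(v)$ is undefined and $v=f(v_1,\dots,v_n)$.}
\end{cases}
\]
Then $v\multimap F_\pi(v)$. A sequence $u_0,\dots,u_N$ is a \emph{synchronous derivation} if $u_{j+1}=F_{\pi_j}(u_j)$ for some choices $\pi_0,\dots,\pi_{N-1}$.
\end{definition}

For finite $\R$, \emph{full substitution} uses the choice that maps every redex to the first rule matching it. \emph{Shared parallel-outermost} rewriting restricts this choice to the terms that occur as outermost redexes of the current term.

\begin{lemma}[soundness of synchronous derivations]\label{lm_sync}
If $u_0,\dots,u_N$ is a synchronous derivation and $u_0$ is original, then $u_0\ras_\R\tb(u_N)$.
\end{lemma}

\begin{proof}
Write $F_j$ for $F_{\pi_j}$. Let $T$ be a U-term for $\alpha$ with bindings $\sigma$. Unless $\pi_j(T)$ is an elimination rule, $F_j(T)$ is again a U-term for $\alpha$, and it binds each $x\in\vars(l)$ to $F_j(x\sigma)$. We define success by downward recursion. No U-term \emph{succeeds from $N$}. For $j<N$, the term $T$ \emph{succeeds from $j$} if $\pi_j(T)$ is an elimination rule or, failing that, $F_j(T)$ succeeds from $j+1$.

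Define translations $\varphi_N,\dots,\varphi_0$ into original terms, in this order and each by recursion on terms. They fix variables and commute with original symbols. For $T=U_i^\alpha(w,\vec X_i\sigma)$ let
\[
\varphi_j(T)=\begin{cases}
\varphi_{j+1}(F_j(T)) & \text{if $T$ succeeds from $j$,}\\
l\,\varphi_j(\sigma) & \text{otherwise.}
\end{cases}
\]
Note that $\varphi_j(s\sigma)=s\,\varphi_j(\sigma)$ for original $s$. Since $\varphi_0(u_0)=u_0$ and $\varphi_N=\tb$, it suffices to show
\begin{equation}\label{eq_sync}
\varphi_j(v)\ras_\R\varphi_{j+1}(F_j(v))\qquad\text{for all $j<N$ and all terms $v$.}
\end{equation}
We use an outer downward induction on $j$ and an inner induction on the size of $v$.

For a variable, and for a U-term that succeeds from $j$, both sides are equal. For any other U-term, the two sides are $l\,\varphi_j(\sigma)$ and $l\,\varphi_{j+1}(F_j(\sigma))$, and the inner hypothesis applies. It also applies if $v$ has an original root and $\pi_j(v)$ is undefined. If $\pi_j(v)$ is an unconditional rule $l\to r$ of $\R$ and $v=l\sigma$, it gives
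\[
\varphi_j(v)\to_\R r\,\varphi_j(\sigma)\ras_\R r\,\varphi_{j+1}(F_j(\sigma))=\varphi_{j+1}(F_j(v)).
\]

There remains the case that $v=l\sigma$ and $\pi_j(v)$ is the introduction rule of $\alpha$. Let $\tau$ be $\varphi_{j+1}(F_j(\sigma))$ restricted to $X_1$. By the inner hypothesis, $\varphi_j(v)\ras_\R l\tau$. If $T_{j+1}=F_j(v)$ does not succeed from $j+1$, then $l\tau=\varphi_{j+1}(T_{j+1})$ and we are done.

Otherwise put $T_{h+1}=F_h(T_h)$ for $j<h\le e$, where $e<N$ is the first index at which $\pi_e(T_e)$ is an elimination rule. By definition $\varphi_{j+1}(T_{j+1})=\varphi_{e+1}(T_{e+1})$. For $h=j+1,\dots,e$ we maintain the following invariant, extending $\tau$ on the way. If $T_h=U^\alpha_i(w_h,\vec X_i\sigma_h)$, then $\tau$ is defined on $X_i$, it satisfies the first $i-1$ conditions of $\alpha$ in $\R$, and
\[
s_i\tau\ras_\R\varphi_h(w_h),\qquad x\tau\ras_\R\varphi_h(x\sigma_h)\quad(x\in X_i).
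\]
For $h=j+1$ these reductions are equalities. If $\pi_h(T_h)$ is undefined, $F_h$ is applied to each argument of $T_h$, and the outer hypothesis preserves the invariant.

If $\pi_h(T_h)$ is defined, then $w_h=t_i\rho$ for an extension $\rho$ of $\sigma_h$ to $X_{i+1}$. As $\vars(t_i)\cap X_i=\emptyset$, we may extend $\tau$ by $y\tau=\varphi_h(y\rho)$ for $y\in\vars(t_i)$. Now $s_i\tau\ras_\R\varphi_h(t_i\rho)=t_i\tau$, which is the $i$-th condition. By the outer hypothesis,
\[
x\tau\ras_\R\varphi_h(x\rho)\ras_\R\varphi_{h+1}(F_h(x\rho))\qquad(x\in X_{i+1}).
\]
For $h<e$ this yields the invariant for $T_{h+1}=U^\alpha_{i+1}(s_{i+1},\vec X_{i+1})F_h(\rho)$. For $h=e$ all conditions are satisfied and $T_{e+1}=r\,F_e(\rho)$. Hence $l\tau\to_\R r\tau\ras_\R\varphi_{e+1}(T_{e+1})$, which proves~\eqref{eq_sync}.
\end{proof}

\begin{theorem}[sound strategies]\label{tm_sound}
For every finite right-stable DCTRS $\R$, the leftmost-outermost, full substitution and shared parallel-outermost strategies for $\U(\R)$ are computable and sound. The first is outermost, and the other two are fair.
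\end{theorem}

\begin{proof}
Suppose the lexicographically first redex lies in a variable argument of a U-term. Then this U-term is not a redex and its conditional argument contains no redex, so it is stuck. Thus Lemma~\ref{lm_guarded} applies to leftmost-outermost rewriting. The other two strategies are sound by Lemma~\ref{lm_sync}, and fair because each move contracts all outermost redexes. Computability is clear.
\end{proof}

Innermost derivations from original terms are guarded as well, because all their variable arguments are normal forms. So Lemma~\ref{lm_guarded} contains \cite[Theorem~14]{Gme17}. The argument for \cite[Theorem~22]{Gme17} now works under a weaker hypothesis than termination.

\begin{corollary}[confluence]\label{co_conf}
Let $\R$ be a right-stable DCTRS such that $\U(\R)$ is confluent and every original term reaches a normal form of $\U(\R)$ by a guarded or a synchronous derivation. Then $\R$ is confluent.
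\end{corollary}

\begin{proof}
Let $u\leftrightarrow^*_\R v$. By completeness and confluence, $u$ and $v$ have the same normal form $w$ in $\U(\R)$. By Lemmas~\ref{lm_guarded} and~\ref{lm_sync}, both reduce to $\tb(w)$ in $\R$.
\end{proof}

\section{Unsoundness of Fair Outermost Strategies}\label{sec_unsound}

An outermost strategy cannot keep all copies of a term in step. If $\bx$ is a unary symbol with the rule $\bx x\to\bx x$, then $v$ is frozen in $\bx v$ while other copies of $v$ advance. This delay alone can cause unsoundness.

\begin{example}[unsoundness of parallel-outermost rewriting]\label{ex_po}
Consider the rules
\[
\begin{gathered}
\m f(x)\to y\Leftarrow\m s(x)\ras\m t(y),\qquad
\m a\to\m d,\qquad \m b\to\m d,\qquad \m s(\m a)\to\m w,\qquad \m s(\m b)\to\m w,\\
\m w\to\m{eq}(\m f(\m a),\m f(\m b)),\qquad \m{eq}(x,x)\to\m t(\bx x),\qquad \bx x\to\bx x,\\
\m g(\m t(\bx x))\to\m k(\m{eq}(\bx x,x)),\qquad \m k(\m t(x))\to\m{true}.
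\end{gathered}
\]
Let $P=U(\m w,\m d)$ and write $\Rightarrow$ for a parallel-outermost move of the unraveling. Then
\[
\m w\Rightarrow\m{eq}(\m f(\m a),\m f(\m b))\Rightarrow\m{eq}(U(\m s(\m a),\m a),U(\m s(\m b),\m b))\Rightarrow\m{eq}(P,P)\Rightarrow\m t(\bx P).
\]
Hence $P\Rightarrow^5\bx P$, and
\[
\m g(\m w)\Rightarrow^5\m k(\m{eq}(\bx P,P))\Rightarrow^5\m k(\m{eq}(\bx P,\bx P))\Rightarrow^2\m{true}.
\]
In the CTRS, induction on the level $n$ of $\R_n$ shows that the only reducts of $\m f(\m a)$ and $\m f(\m b)$, apart from these terms themselves, have the form $v=\bx^j\m f(\m d)$. Such a $v$ rewrites at most to itself, so $\m{eq}(\bx v,v)$ never becomes a redex. Thus $\m g(\m w)$ does not reach $\m{true}$.
\end{example}

Another fair outermost strategy can escape this example by changing the order of its steps. To defeat all computable ones, we insert computations whose end a strategy cannot wait for without risking unfairness.

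Fix a deterministic register machine whose set $K\subseteq\mathbb N$ of halting inputs is the halting problem \cite{Min67}. A configuration is written as a state symbol applied to numerals over $\m 0$ and $\m{suc}$. Let $c_n$ be the initial configuration for input $n$, and let $\m{stop}$ be the halting state. An increment instruction is expressed by one pair of linear terms $q(\dots,x,\dots)\mapsto q'(\dots,\m{suc}(x),\dots)$. A test-and-decrement instruction is expressed by two pairs, one for $\m 0$ and one for $\m{suc}(x)$.

\emph{Data terms} are the ground terms built from the states, $\m 0$, $\m{suc}$, $\m{nil}$, a right-associative infix symbol ``$:$'' and a ternary symbol $\langle\cdot,\cdot,\cdot\rangle$. They are normal forms of the following system.

\begin{definition}[the system $\Hs$]
Abbreviate
\[
G(x,z)=\m{wait}\bigl(\m f(\m a(z)),\ \m f(\m b(z)),\ \m{run}(x:\m{nil})\bigr).
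\]
The system $\Hs$ consists of the conditional rule $\m f(x)\to y\Leftarrow\m s(x)\ras\m t(y)$, a rule $\m{run}(c:z)\to\m{run}(c':z)$ for each pair $c\mapsto c'$ of the machine, and
\[
\begin{aligned}
\m a(z)&\to\m d & \m{run}(\m{stop}(\vec x):z)&\to\m{run}(z)\\
\m b(z)&\to\m d & \m{run}(\m{nil})&\to\m{done}\\
\m s(\m a(z))&\to\m{run}(z) & \m{run}(\langle x,y,z\rangle)&\to G(y,\ z:x:\langle x,y,z\rangle)\\
\m s(\m b(z))&\to\m{run}(z) & \m{wait}(x,y,\m{done})&\to\m{or}(\m{eq}(\bx x,y),\m{eq}(\bx y,x))\\
\bx x&\to\bx x & \m{or}(\m t(x),y)&\to\m t(x)\\
\m{eq}(\bx x,x)&\to\m t(\bx x) & \m{or}(\m{eq}(x,y),\m t(z))&\to\m t(z)\\
\m g(\m t(\bx x))&\to\m h(\bx x,x)\qquad & \m h(x,\bx y)&\to\m k(\m{eq}(x,y))\\
\m k(\m t(x))&\to\m{true}.
\end{aligned}
\]
\end{definition}

Since $\m t$ is a constructor, $\Hs$ is a finite right-stable DCTRS. Its left-hand sides are pairwise non-unifiable, and only that of $\m{eq}$ is non-linear. In $\U(\Hs)$ the conditional rule becomes
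\[
\m f(x)\to U(\m s(x),x),\qquad U(\m t(y),x)\to y .
\]

We first examine the conditional system.

\begin{lemma}[unreachability in $\Hs$]\label{lm_unreach}
For all data terms $c$ and $L$, the term $\m g(G(c,L))$ does not reduce to $\m{true}$ in $\Hs$.
\end{lemma}

\begin{proof}
Let $Z=\{\bx^j\m f(\m d)\mid j\ge0\}$. As $\m s(\m d)$ is irreducible, so is $\m f(\m d)$. Each term in $Z$ therefore has only itself as a reduct. We prove two statements about the levels $\Hs_i$, for all data terms $c$ and $L$.
\begin{itemize}
\item[($A_i$)] Every $\Hs_i$-reduct of $\m f(\m a(L))$ lies in $V=\{\m f(\m a(L))\}\cup Z$, and every $\Hs_i$-reduct of $\m f(\m b(L))$ lies in $V'=\{\m f(\m b(L))\}\cup Z$.
\item[($B_i$)] If $G(c,L)\ras_{\Hs_i}\m t(w)$, then $w=\bx z$ for some $z\in Z$.
\end{itemize}
Statement $(A_0)$ is trivial.

Assume $(A_i)$. Consider the least set that is closed under $\m{or}(\cdot,\cdot)$ and contains
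\[
\m{wait}(v,v',w),\qquad \m{eq}(\bx v,v'),\qquad \m{eq}(\bx v',v),\qquad \m t(\bx z)
\]
for all $v\in V$, $v'\in V'$, $z\in Z$ and arbitrary $w$. It contains $G(c,L)$. It is closed under $\Hs_i$-steps: $V$ and $V'$ are closed, the $\m{wait}$-rule produces a member, the $\m{or}$-rules return an argument, and the $\m{eq}$-rule applies only if $v=v'\in V\cap V'=Z$. This gives $(B_i)$.

Assume $(B_i)$. An $\Hs_{i+1}$-step from $\m f(\m a(L))$ leads to $\m f(\m d)$ or to a term $w$ with $\m s(\m a(L))\ras_{\Hs_i}\m t(w)$. Each reduct of $\m s(\m a(L))$ is this term itself, $\m s(\m d)$, $\m{done}$, some $\m{run}(L')$, or a reduct of some $G(c',L')$, with data terms $c',L'$. So $w\in Z$ by $(B_i)$. The same holds for $\m b$, which gives $(A_{i+1})$.

Since every derivation lies in some level, each $\Hs$-reduct of $\m g(G(c,L))$ is rooted by $\m g$ or has the form $\m h(\bx z,z)$ or $\m k(\m{eq}(\bx\bx z,z))$ with $z\in Z$. A term of the last form rewrites only to itself, because $\bx z\ne z$.
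\end{proof}

We turn to $\U(\Hs)$. Fix an outermost and fair strategy $\St$ for it. Fairness is used only through the next lemma.

\begin{lemma}[progress]\label{lm_progress}
If a term in a run of $\St$ has a redex at position $p$, then a subsequent move contracts some $q\le p$. Until then, the subterm at $p$ does not change.
\end{lemma}

\begin{proof}
The second claim holds because positions strictly below a redex are not outermost. Suppose no $q\le p$ is contracted from now on. Then the run is infinite. Let $q$ be the shortest prefix of $p$ that holds a redex now or later. From that time on the subterm at $q$ does not change, and it is an outermost redex. This contradicts fairness.
\end{proof}

A \emph{waiting context} is $\m g([\,])$ or $\m h(\bx P,U([\,],\m d))$ for some term $P$. Let $C$ be such a context and let $v$ not be rooted by $\m t$. Then $C[v]$ has no redex strictly above the hole. The only possible outermost redex outside the hole is $\bx P$, so every outermost move from $C[v]$ leads to a term $C[v']$. We use these facts without further mention.

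\begin{definition}[races]
A \emph{race} with \emph{timer} $n$ and \emph{job} $m$ is an occurrence, in a run of $\St$, of a term
\[
C[\,G(c_n,\ c_m:L)\,]
\]
where $C$ is a waiting context and $L$ is a data term. Let $c^0=c_m,c^1,c^2,\dots$ be the finite or infinite computation on input $m$, and put $P_j=U(\m{run}(c^j:L),\m d)$.
\begin{itemize}
\item The race \emph{settles} if the run continues, without contracting the position of the hole, to a term $C[\m{wait}(P_i,P_j,w)]$ for some $i,j,w$.
\item The race \emph{merges} if the run continues to $C[\m t(\bx P_j)]$ for some $j$.
\end{itemize}
\end{definition}

A race is specified by finitely many data: the start term, an index into the run, and $C,L,n,m$. Settling and merging are semi-decidable with oracle $\St$.

\begin{lemma}[races with a diverging job]\label{lm_race}
Consider a race with timer $n$ and job $m\notin K$.
\begin{enumerate}
\item If $n\notin K$, then it settles.
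\item If $n\in K$ and it settles, then it merges.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $m\notin K$, all $P_j$ are defined. Each contains exactly one redex, whose contraction gives $P_{j+1}$.

(1) The third argument of $\m{wait}$ never becomes $\m{done}$, so there is never a redex at or above the hole. Let $J=c_m:L$. By Lemma~\ref{lm_progress}, the first argument $\m f(\m a(J))$ is eventually contracted to $U(\m s(\m a(J)),\m a(J))$. The occurrence of $\m a(J)$ below $\m s$ is not outermost. So the conditional argument can only proceed to $\m{run}(c^0:L),\m{run}(c^1:L),\dots$, and the U-term never becomes a redex. By Lemma~\ref{lm_progress} again, both $\m s(\m a(J))$ and the variable argument $\m a(J)$ are eventually contracted. From then on the first argument of $\m{wait}$ is always some $P_i$. The same reasoning applies to the second argument.

(2) Once the race has settled, the first two arguments of $\m{wait}$ stay among the $P_j$. The third argument is a reduct of $\m{run}(c_n:\m{nil})$, whose only maximal derivation ends in $\m{done}$. By Lemma~\ref{lm_progress} it reaches $\m{done}$, and $\m{wait}$ is then contracted. The hole now contains
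\[
\m{or}\bigl(\m{eq}(\bx P_i,P_j),\ \m{eq}(\bx P_j,P_i)\bigr)
\]
for some $i$ and $j$.

Suppose that neither $\m{eq}$-position is ever contracted. Then there is never a redex above them, and the terms below $\bx$ do not change. One of the two terms is $\m{eq}(\bx P_{\max(i,j)},P_{\min(i,j)})$. As long as it is not a redex, its second argument keeps advancing by Lemma~\ref{lm_progress}, and it advances by at most one index per move. So it becomes a redex. By Lemma~\ref{lm_progress} it is then contracted, a contradiction.

After the first move that contracts an $\m{eq}$-position, the hole contains $\m{or}(\m t(\bx P),v)$ or $\m{or}(\m{eq}(v,v'),\m t(\bx P))$ with $P\in\{P_i,P_j\}$. This redex is eventually contracted to $\m t(\bx P)$.
\end{proof}

A merged U-term with a diverging job is never eliminated. The point of the next lemma is that a strategy which cannot decide $K$ must also merge a job that halts.

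\begin{lemma}[forced merging]\label{lm_forced}
Suppose that $K$ is not decidable with oracle $\St$. Let $\mathcal N$ be a set of races that is recursively enumerable in $\St$ and that contains, for all $n$ and $m$, a race with timer $n$ and job $m$. Then $\mathcal N$ contains a merging race whose job is in $K$.
\end{lemma}

\begin{proof}
As $K$ is recursively enumerable, its complement $\overline K$ is not recursively enumerable in $\St$. Hence every set that is recursively enumerable in $\St$ and includes $\overline K$ also contains an element of $K$. We use this twice.

Fix $m\notin K$. The set of timers of settling races in $\mathcal N$ with job $m$ is recursively enumerable in $\St$. It includes $\overline K$ by Lemma~\ref{lm_race}(1). So $\mathcal N$ has a settling race with job $m$ and timer in $K$. This race merges by Lemma~\ref{lm_race}(2).

The set of jobs of merging races in $\mathcal N$ therefore includes $\overline K$. It is recursively enumerable in $\St$, so it contains an element of $K$.
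\end{proof}

It remains to reproduce the cycle of Example~\ref{ex_po}. A strategy with memory need not be deceived twice by the same job, so we use two races with independent parameters. When the second job halts, it restarts the first one.

\begin{theorem}[lower bound for fair outermost strategies]\label{tm_main}
Let $\St$ be an outermost and fair strategy for $\U(\Hs)$ such that the halting problem is not decidable with oracle $\St$. Then there is an original ground term $u$ whose run ends in $\m{true}$, although $u$ does not reduce to $\m{true}$ in $\Hs$. In particular, no computable strategy for $\U(\Hs)$ is outermost, fair and sound.
\end{theorem}

\begin{proof}
For natural numbers $n,m,n',m'$ put
\[
L_0=\langle c_m,c_{n'},c_{m'}\rangle,\qquad L_1=c_m:L_0,\qquad u(n,m,n',m')=\m g(G(c_n,L_1)).
\]
By Lemma~\ref{lm_unreach}, none of these start terms reduces to $\m{true}$ in $\Hs$.

\emph{The first race.} Each start term is itself a race with timer $n$ and job $m$. For fixed $n'$ and $m'$, these races form a set to which Lemma~\ref{lm_forced} applies. So there are $n$ and $m\in K$ such that the run from $u(n,m,n',m')$ reaches $\m g(\m t(\bx P))$, where
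\begin{equation}\label{eq_P}
P=U(\m{run}(c:L_0),\m d)\quad\text{and $c$ occurs in the computation on input $m$.}
\end{equation}
The next move contracts the root and gives $\m h(\bx P,P)$. This is $C[\m{run}(c:L_0)]$ for the waiting context $C=\m h(\bx P,U([\,],\m d))$. Since $m\in K$, Lemma~\ref{lm_progress} drives the run to $C[\m{run}(L_0)]$ and then to
\begin{equation}\label{eq_second}
\m h\bigl(\bx P,\ U(G(c_{n'},\,c_{m'}:L_1),\m d)\bigr).
\end{equation}
This is a race with timer $n'$ and job $m'$.

\emph{The second race.} Let $\mathcal N$ consist of all occurrences of a term \eqref{eq_second}, with $P$ as in \eqref{eq_P}, in the run from $u(n,m,n',m')$, where all four parameters vary. This set is recursively enumerable in $\St$. We have just seen that it contains a race for every timer $n'$ and job $m'$. By Lemma~\ref{lm_forced}, one of its races merges and has $m'\in K$. Let $u$ be the start term of that race. Its run reaches
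\[
\m h\bigl(\bx P,\ U(\m t(\bx Q),\m d)\bigr),\qquad Q=U(\m{run}(c':L_1),\m d),
\]
where $c'$ occurs in the computation on input $m'$.

\emph{The spurious result.} By Lemma~\ref{lm_progress}, the run continues to $\m h(\bx P,\bx Q)$ and then to $\m k(\m{eq}(\bx P,Q))$. Because $m'\in K$ and by \eqref{eq_P}, there is a derivation
\[
Q\ras U(\m{run}(L_1),\m d)=U(\m{run}(c_m:L_0),\m d)\ras P
\]
in which every term contains exactly one redex. The first argument of $\m{eq}$ does not change. Until the second argument equals $P$, there is no redex above it, so by Lemma~\ref{lm_progress} it follows this derivation, one step at a time. The run thus reaches $\m k(\m{eq}(\bx P,P))$, then $\m k(\m t(\bx P))$, and finally $\m{true}$.
\end{proof}

Random scheduling does not help either.

\begin{corollary}[randomized strategies]
Suppose an algorithm with access to fair coin flips produces, for each start term and with probability one, an outermost and fair run of $\U(\Hs)$. Then for some original term that does not reduce to $\m{true}$ in $\Hs$, it returns $\m{true}$ with positive probability.
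\end{corollary}

\begin{proof}
There are countably many start terms. So almost every sequence $X$ of coin flips determines an outermost and fair strategy that is computable from $X$. The oracles that decide a given undecidable set form a set of measure zero \cite{Sac63}. By Theorem~\ref{tm_main}, almost every $X$ therefore yields a spurious $\m{true}$ on some start term. One of these countably many events has positive probability.
\end{proof}

\section{Conclusion}

\subsection{Summary}

For right-stable DCTRSs, the soundness of innermost rewriting extends to leftmost-outermost rewriting and to all synchronous derivations, among them those of full substitution. It does not extend to any computable strategy that is both outermost and fair, and the single system $\Hs$ refutes all such strategies.

Two features of $\Hs$ are unavoidable. Its unraveling must be non-terminating, since otherwise every run is fair and leftmost-outermost rewriting has all three properties. It must also fail to be weakly left-linear, since otherwise every derivation between original terms is sound \cite{GGS12}.

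\subsection{Related Work and Perspectives}

The closest earlier work is \cite{Gme17}. Other sound restrictions on derivations are context-sensitive rewriting \cite{SG10} and U-eager rewriting \cite{Gme14}. Syntactic criteria for soundness are developed in \cite{Mar96,GGS10,GGS12,NSS12}, and for a structure-preserving transformation in \cite{NNS17}. The counterexamples in \cite{Mar96,GGS10,GGS12} exhibit a spurious derivation. Theorem~\ref{tm_main} shows that a whole class of strategies is forced into one, and we know of no earlier result of this kind.

The idea of letting two different terms reach the same U-term and identifying them by a non-left-linear rule is Marchiori's \cite{Mar96}. In the example of \cite{GGS12} recalled in \cite{Gme17}, two copies of that U-term are afterwards rewritten by different rules. In Section~\ref{sec_unsound} there is no choice of rules, and the spurious result comes from a U-term that reproduces itself below $\bx$. Translating U-terms backward or forward is the technique of \cite{GGS10,GGS12}. Lemma~\ref{lm_sync} indexes the translation by time, which keeps it well-founded without assumptions on linearity, confluence or termination.

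Some questions are not settled here. Theorem~\ref{tm_main} is a lower bound only: we do not know whether every finite right-stable DCTRS has an outermost, fair and sound strategy, or whether an oracle for the halting problem suffices to find one. The conditional rule of $\Hs$ has an extra variable, so the theorem says nothing about normal 1-CTRSs. Finally, it would be useful to have syntactic criteria for the normalization hypothesis of Corollary~\ref{co_conf}.

\begin{thebibliography}{99}\small

\bibitem{BN98} F. Baader and T. Nipkow. \emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem{Gme14} K. Gmeiner. \emph{Transformational Approaches for Conditional Term Rewrite Systems}. PhD thesis, TU Wien, 2014.

\bibitem{Gme17} K. Gmeiner. Confluence of conditional term rewrite systems via transformations. In \emph{Proc.\ WPTE 2016}, EPTCS, 2017. arXiv:1701.00638.

\bibitem{GGS10} K. Gmeiner, B. Gramlich and F. Schernhammer. On (un)soundness of unravelings. In \emph{Proc.\ RTA 2010}, LIPIcs 6, pp.\ 119--134.

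\bibitem{GGS12} K. Gmeiner, B. Gramlich and F. Schernhammer. On soundness conditions for unraveling deterministic conditional rewrite systems. In \emph{Proc.\ RTA 2012}, LIPIcs 15, pp.\ 193--208.

\bibitem{Klo92} J. W. Klop. Term rewriting systems. In \emph{Handbook of Logic in Computer Science}, vol.\ 2. Oxford University Press, 1992.

\bibitem{Mar96} M. Marchiori. Unravelings and ultra-properties. In \emph{Proc.\ ALP 1996}, LNCS 1139, pp.\ 107--121.

\bibitem{Min67} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{NNS17} R. Nakayama, N. Nishida and M. Sakai. Sound structure-preserving transformation for weakly-left-linear deterministic conditional term rewriting systems. In \emph{Proc.\ WPTE 2016}, EPTCS, 2017. arXiv:1701.00650.

\bibitem{NSS12} N. Nishida, M. Sakai and T. Sakabe. Soundness of unravelings for conditional term rewriting systems via ultra-properties related to linearity. \emph{Logical Methods in Computer Science} 8(3), 2012.

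\bibitem{ODo77} M. J. O'Donnell. \emph{Computing in Systems Described by Equations}. LNCS 58, Springer, 1977.

\bibitem{Ohl02} E. Ohlebusch. \emph{Advanced Topics in Term Rewriting}. Springer, 2002.

\bibitem{vO99} V. van Oostrom. Normalisation in weakly orthogonal rewriting. In \emph{Proc.\ RTA 1999}, LNCS 1631.

\bibitem{Sac63} G. E. Sacks. \emph{Degrees of Unsolvability}. Princeton University Press, 1963.

\bibitem{SG10} F. Schernhammer and B. Gramlich. Characterizing and proving operational termination of deterministic conditional term rewriting systems. \emph{Journal of Logic and Algebraic Programming} 79(7), 2010.

\end{thebibliography}

\end{document}
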